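# Near-Optimal Dynamic Treatment Regimes Without Perfect Recall: A Sparse Sampling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The rules of a dynamic treatment regime may read different, overlapping parts of a patient's record, and dynamic programming then breaks down. We determine from the causal diagram when a near-optimal regime can still be found. We fix the diagram and the inputs of each rule, let the finite domains grow, and measure error additively. Our lower bounds assume that the outcome may depend on every treatment and covariate.

Call a problem *separated* if, for any two rules, the covariates they share d-separate the covariates they read privately. With boundedly many treatment options, separated problems have a randomized polynomial-time approximation scheme, and all others are NP-hard to approximate. Given a conditional simulator, a number of calls independent of the covariate domains suffices exactly when the problem is separated and each rule can deduce the treatments that influence its covariates. With unboundedly many treatment options, every problem is solvable in polynomial time, approximable in quasi-polynomial time, or NP-hard to approximate. Under the randomized Exponential Time Hypothesis, the middle class contains an infinite hierarchy of running times. The main tool is a sampling theorem, with polynomial bounds, for a fixed number of cooperating players who see overlapping subsets of independent inputs.

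## 1. Introduction

Care for a chronic condition is often divided among several clinicians. Each acts on a few measurements, and none sees the full record. Even a single clinician may want rules that use few tailoring variables. A dynamic treatment regime (DTR) of this kind lacks *perfect recall*: later rules do not know everything that earlier rules knew.

Zhang & Bareinboim (2020) asked how a causal diagram can lower the cost of finding an optimal DTR when domains are very large. Their algorithms require a *soluble* policy space (Lauritzen & Nilsson, 2001), in which backward induction is valid, and their bounds still grow with the covariate domains. This leaves two questions. Which diagrams allow efficient near-optimal design without solubility? When can the dependence on the covariate domains be removed altogether?

Without recall, exact optimization is NP-hard already for two decisions (Papadimitriou & Tsitsiklis, 1986). Approximation schemes are known when both treewidth and domain sizes are bounded (Mauá et al., 2012), and solubility characterizes the exactness of a natural linear relaxation (Parmentier et al., 2020). Altabaa & Yang (2024) relate information structure to statistical complexity, and Carey et al. (2024) study which observations matter in insoluble diagrams.

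Two other lines of work are closest to ours. Sparse sampling plans in a Markov decision process at a cost independent of the number of states (Kearns et al., 2002), but it relies on nested information. For *free games*, whose players see disjoint independent inputs, Aaronson et al. (2014) prove a sampling theorem and nearly matching quasi-polynomial time bounds, building on Alon et al. (2003). Neither covers views that overlap without being nested. For those, the closest results we know concern colorings of dense hypergraphs and have tower-type sample bounds (Karpinski & Markó, 2015).

We make three contributions. (1) We prove a sampling theorem with polynomial bounds for any fixed pattern of overlapping views, and give an algorithm that constructs a near-optimal strategy (Thm. 1). (2) We find graphical conditions under which a DTR reduces to this setting, allowing unobserved confounders (Thm. 2). (3) We show that the conditions are necessary when the outcome may depend on all treatments and covariates (Thms. 3 and 4). For such outcomes we obtain the following classification, whose terms are defined in Sec. 2.

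| Goal (randomized algorithms) | Achievable exactly when the problem is | Necessity assumes |
|---|---|---|
| Simulator calls independent of covariate domains | separated and transparent | nothing |
| Polynomial-time scheme, bounded treatment domains | separated | NP ≠ RP |
| Quasi-polynomial-time scheme, arbitrary domains | separated and partially nested | randomized ETH |
| Polynomial-time scheme, arbitrary domains | partially nested, with covariate sets forming a chain | randomized ETH |

The exponents in our bounds depend on the diagram and can be large. All proofs appear in Appendices A–D.

### 1.1. Preliminaries

Bold letters denote sets of variables, and $\mathcal D_{\boldsymbol V}$ is the domain of $\boldsymbol V$. We use structural causal models (SCMs; Pearl, 2000) with mutually independent exogenous variables. A bidirected edge joins two variables that may share one. Domains are finite and may be singletons, and a mechanism may ignore some of its arguments.

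We use the walk form of d-separation (Koster, 2002). Two nodes outside $\boldsymbol Z$ are d-connected given $\boldsymbol Z$ exactly when some walk between them has all its colliders in $\boldsymbol Z$ and all its other nodes outside $\boldsymbol Z$.

The *randomized Exponential Time Hypothesis* (ETH) says that no bounded-error algorithm decides 3SAT with $M$ clauses in time $2^{o(M)}$ (Impagliazzo et al., 2001).

## 2. Dynamic Treatment Regimes Without Perfect Recall

Following Zhang & Bareinboim (2020), a *signature* $[\![\mathcal G,\Pi,Y]\!]$ consists of a causal diagram, a policy space and an outcome. The policy space lets each treatment $X_i\in\boldsymbol X=\{X_1,\dots,X_n\}$ read a set of variables $H_i$. The *manipulated diagram* replaces the edges into $X_i$ by arrows from $H_i$. It is acyclic, and treatments are numbered in a topological order.

Let $\boldsymbol S_i=H_i\setminus\boldsymbol X$ be the covariates of rule $i$, and let $\boldsymbol S=\bigcup_i\boldsymbol S_i\neq\emptyset$. As in Sec. 3 of that paper, all other variables have been projected out, so $\mathcal G$ has nodes $\boldsymbol X\cup\boldsymbol S\cup\{Y\}$. The outcome $Y\in[0,1]$ has no children, and no rule reads it. We call it *unrestricted* if all treatments and covariates are its parents. We do not assume solubility.

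Write $\mu(\boldsymbol s,\boldsymbol x)=E_{\boldsymbol x}[Y\mid\boldsymbol s]$. Applying the rules of a deterministic policy $\sigma$ in order to a covariate vector $\boldsymbol s$ gives a treatment vector $\sigma(\boldsymbol s)$. The expected outcome is
$$V(\sigma)=\sum_{\boldsymbol s}P_{\sigma(\boldsymbol s)}(\boldsymbol s)\,\mu(\boldsymbol s,\sigma(\boldsymbol s)).\tag{1}$$
Randomized rules do not improve on $V^*=\max_\sigma V(\sigma)$. An algorithm is *$\epsilon$-optimal* if the deterministic policy it outputs satisfies $E[V(\sigma)]\ge V^*-\epsilon$.

We consider two forms of access to an SCM conforming to $\mathcal G$.

- **Tables.** The rational tables $P_{\boldsymbol x}(\boldsymbol s)$ and $\mu$ are given. Their total bit length is $N$.
- **Simulator.** One call either evaluates $\mu$ at a point, or draws from $P_{\boldsymbol x}(\boldsymbol S\mid\boldsymbol b)$ for a chosen $\boldsymbol x$ and chosen values $\boldsymbol b$ of any subset of covariates. If $P_{\boldsymbol x}(\boldsymbol b)=0$, the simulator says so.

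Let $A=|\mathcal D_{\boldsymbol X}|$. Hidden constants depend only on the signature.

Let $\overline H_i$ be the smallest set that contains $H_i$ and every $X_j$, $j<i$, with $H_j\subseteq\overline H_i$. Under a deterministic policy, rule $i$ can deduce all of $\overline H_i$. These are the implied variables of Lee & Bareinboim (2020). For $\boldsymbol B\subseteq\boldsymbol S$, let $T(\boldsymbol B)$ be the set of treatments with a directed path to $\boldsymbol B$ whose remaining nodes are covariates. The marginal $P_{\boldsymbol x}(\boldsymbol b)$ depends on $\boldsymbol x$ only through $T(\boldsymbol B)$.

**Definition 1.** A signature is

- *separated* if, for all $i,j$, the set $\boldsymbol S_i\cap\boldsymbol S_j$ d-separates $\boldsymbol S_i\setminus\boldsymbol S_j$ from $\boldsymbol S_j\setminus\boldsymbol S_i$ in the subgraph $\mathcal G_{[\boldsymbol S]}$ induced by $\boldsymbol S$;
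- *transparent* if $T(\boldsymbol S_i)\subseteq\overline H_i$ for all $i$;
- *partially nested* if $\boldsymbol S_j\subseteq\boldsymbol S_i$ whenever $X_j$ is an ancestor of $X_i$ in the manipulated diagram.

The last condition is a version of that of Ho & Chu (1972), and it implies transparency. All three can be checked in time polynomial in the size of the diagram, and all three hold under perfect recall.

For example, let $X_1$ read a covariate $R$ and affect a covariate $S$, with no edge between $R$ and $S$. If $H_2=\{X_1,S\}$, the signature is separated and transparent, but not partially nested. If $H_2=\{S\}$, it is only separated. In both cases, adding $R\to S$ or $R\leftrightarrow S$ destroys separation.

As a second example, let $\mathcal N_r$ have $r$ mutually non-adjacent covariates $Z_1,\dots,Z_r$, an unrestricted outcome, and $r$ treatments that affect only $Y$. Treatment $X_k$ reads every covariate except $Z_k$. This signature satisfies all three conditions, although it is insoluble for $r\ge2$.

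### 2.1. Reducing to a Product Game

The *audience* of a covariate is the set of rules that read it. Group the covariates by audience into blocks $\boldsymbol B_1,\dots,\boldsymbol B_m$, with audiences $\tau_1,\dots,\tau_m$. Let $\boldsymbol C_k$ be the union of the blocks whose audience strictly contains $\tau_k$. Every rule that reads $\boldsymbol B_k$ also reads $\boldsymbol C_k$.

**Lemma 1.** *If the signature is separated, then for every $\boldsymbol x$,*
$$P_{\boldsymbol x}(\boldsymbol s)=\prod_{k=1}^mP_{\boldsymbol x}(\boldsymbol b_k\mid\boldsymbol c_k).\tag{2}$$

A conditional distribution given a null event is taken to be a fixed point mass. Eq. (2) is a lattice conditional independence model in the sense of Andersson & Perlman (1993).

**Definition 2.** A *product game* $\Gamma$ has $m$ independent, finitely valued *seeds* $\xi_1,\dots,\xi_m$ and $n$ players. Player $i$ sees a fixed subset of the seeds and chooses an action in a finite set $\mathcal A_i$. All players receive the same payoff $y(\xi,a)\in[0,1]$. A *strategy* gives each player a rule mapping its view to an action, and $\operatorname{val}(\Gamma)$ is the largest expected payoff of a strategy.

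**Lemma 2.** *Suppose that $P_{\boldsymbol x}(\boldsymbol s)=\prod_kK_k(\boldsymbol b_k\mid\boldsymbol c_k,\boldsymbol x_{T_k})$ for probability kernels $K_k$, where $T_k\subseteq\overline H_i\cap\{X_1,\dots,X_{i-1}\}$ for every $i\in\tau_k$. Then there is a product game with $m$ seeds and value $V^*$, in which $\mathcal A_i$ is the set of maps $\mathcal D_{H_i\cap\boldsymbol X}\to\mathcal D_{X_i}$. Every strategy can be converted into a randomly drawn deterministic policy with the same expected value. One decision of that policy needs $O(1)$ evaluations of the strategy.*

By Lem. 1, separated and transparent signatures satisfy the hypothesis with $T_k=T(\boldsymbol B_k\cup\boldsymbol C_k)$.

## 3. Sparse Sampling Algorithms

### 3.1. Sampling a Product Game

To *sample seed $k$ to size $t$*, draw independent values $z_1,\dots,z_t$ from its distribution. Then replace the seed by a uniform index $j\in[t]$, which the payoff reads as $z_j$.

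Call a player *blind* to seed $k$ if it does not see it. Given rules $f$ for the blind players and a value $z$ of the seed, let $\Gamma[f,z]$ be the game among the remaining players in which $f$ and $\xi_k=z$ are built into the payoff.

**Algorithm 1** `Solve`$(\Gamma,k)$

*Input:* a product game in which seeds $k+1,\dots,m$ each take at most $t$ values.

1. If $k=0$, return an optimal strategy found by exhaustive search.
2. Obtain $\widehat\Gamma$ from $\Gamma$ by sampling seed $k$ to size $t$.
3. Let $f$ be the rules that `Solve`$(\widehat\Gamma,k-1)$ assigns to the players blind to seed $k$.
4. For each value $z$ of seed $k$, let $g_z=$ `Solve`$(\Gamma[f,z],k-1)$, treating seed $k$ as a constant. Use one fresh set of random draws for all $z$.
5. Return the strategy in which blind players follow $f$ and the others follow $g_z$ on seeing $z$.

The algorithm is run lazily: a rule is evaluated only when one of its actions is needed. A *request* asks for the payoffs of all action profiles at one tuple of seeds.

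**Theorem 1.** *Let $m\ge1$, $L\ge1$ and $\epsilon\in(0,1)$. There is an explicit integer*
$$t\le\left\lceil 4^m(m!)^2L/\epsilon^2\right\rceil^{m!}$$
*such that the following hold for every product game $\Gamma$ with $m$ seeds and $\sum_i\ln|\mathcal A_i|\le L$.*

*(a) If $\Gamma_t$ is obtained by sampling every seed to size $t$, then $\operatorname{val}(\Gamma)\le E[\operatorname{val}(\Gamma_t)]\le\operatorname{val}(\Gamma)+\epsilon$.*

*(b) `Solve`$(\Gamma,m)$ draws fewer than $2^mt$ seed values and has expected payoff at least $\operatorname{val}(\Gamma)-\epsilon$. Computing one action takes at most $((n+1)t^m)^{2^m}$ requests and at most as many exhaustive searches, each over at most $e^{Lt^m}$ strategies.*

The sizes of the seed domains do not appear. The difficulty is that blind players may have arbitrarily complex rules, which could overfit the sample. The key observation is that the best response to these rules is itself a product game with one seed fewer. By induction, its value can be estimated from the blind rules on a small random grid. Only boundedly many bits of those rules therefore matter, which rules out overfitting.

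### 3.2. Planning Treatment Regimes

The next theorem makes no assumption about the parents of $Y$.

**Theorem 2.** *Fix a separated signature, and let $\epsilon\in(0,1/2)$.*

*(a) Given tables, there is an $\epsilon$-optimal algorithm with running time $N^{O(1)}\exp((A/\epsilon)^{O(1)})$.*

*(b) If the signature is also transparent, there is an $\epsilon$-optimal algorithm that computes any one decision of its policy with $(A/\epsilon)^{O(1)}$ simulator calls. The same number of calls suffices to estimate $V^*$ within $\epsilon$ with probability $2/3$.*

*(c) If the signature is also partially nested, then given tables there is an $\epsilon$-optimal algorithm with running time $\exp((\epsilon^{-1}\log N)^{O(1)})$. If, in addition, the sets $\boldsymbol S_i$ form a chain under inclusion, an optimal policy can be computed in time $N^{O(1)}$.*

The final sentence is classical backward induction, included to complete the classification.

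## 4. Lower Bounds

We say that approximation is *NP-hard* if, for some constant $\epsilon_0>0$, it is NP-hard to distinguish $V^*=1$ from $V^*\le1-\epsilon_0$ given tables. Since Eq. (1) can be evaluated exactly, this also obstructs finding near-optimal policies.

**Theorem 3.** *Fix a signature with unrestricted outcome.*

*(a) If it is not separated, approximation is NP-hard even when $A\le14$.*

*(b) If it is not separated or not transparent, estimating $V^*$ within $1/10$ with probability $2/3$ requires $\Omega(\sqrt q)$ simulator calls in the worst case over SCMs with at most binary treatments and $|\mathcal D_{\boldsymbol S}|\le q^{O(1)}$.*

*(c) If it is not partially nested, approximation is NP-hard when treatment domains are unbounded.*

The quasi-polynomial time in Thm. 2(c) is also unavoidable, and its exponent must grow with the signature.

**Theorem 4.** *Assume the randomized ETH. For each $r\ge2$ there is $\epsilon_r>0$ such that, for every $c<r$, no bounded-error algorithm distinguishes $V^*=1$ from $V^*\le1-\epsilon_r$ on $\mathcal N_r$ in time $\exp(O(\log^cN))$. The bound for $r=2$ holds for every partially nested signature with unrestricted outcome whose sets $\boldsymbol S_i$ do not form a chain.*

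The case $r=2$ is the free-game lower bound of Aaronson et al. (2014). Our proof treats all $r$ by permutation routing, a device also used in short probabilistically checkable proofs (Polishchuk & Spielman, 1994). Thms. 2–4 together give the table in Sec. 1.

## 5. Online Learning

In the online setting of Zhang & Bareinboim (2020), the learner has neither tables nor a simulator. In episode $e$ it deploys a policy in $\Pi$ and observes the covariates, the treatments and the outcome $Y^e$. Its regret after $T$ episodes is $\sum_{e\le T}(V^*-Y^e)$.

**Corollary 1.** *Fix a signature. If it is separated, then for every fixed $A$ and $\epsilon>0$ there is a learner that uses $\operatorname{poly}(|\mathcal D_{\boldsymbol S}|)$ time per episode and has expected regret at most $\epsilon T+\operatorname{poly}(|\mathcal D_{\boldsymbol S}|)$. If it is not separated and its outcome is unrestricted, then for $A=14$ and some $\epsilon>0$ no such learner exists unless $\mathrm{NP}=\mathrm{RP}$.*

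## 6. Conclusion

Near-optimal regimes can be designed efficiently for many insoluble policy spaces. For fixed signatures with unrestricted outcome, the conditions of Def. 1 determine when approximation is tractable and when the number of simulator calls can be independent of the covariate domains. We have not classified signatures that restrict the parents of the outcome. Our algorithms apply to them, but the conditions may no longer be necessary. The exact exponent of $\log N$ for each signature in the quasi-polynomial class also remains open.

## References

Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. *CCC*, 2014.

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

Altabaa, A. and Yang, Z. On the role of information structure in reinforcement learning for partially-observable sequential teams and games. arXiv:2403.00993, 2024.

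Andersson, S. and Perlman, M. Lattice models for conditional independence in a multivariate normal distribution. *Ann. Statist.*, 1993.

Beneš, V. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

Carey, R., Lee, S., and Evans, R. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.

Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

Goldreich, O. and Ron, D. Property testing in bounded degree graphs. *Algorithmica*, 2002.

Ho, Y.-C. and Chu, K.-C. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Autom. Control*, 1972.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

Karpinski, M. and Markó, R. Explicit bounds for nondeterministically testable hypergraph parameters. Preprint, 2015.

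Kearns, M., Mansour, Y., and Ng, A. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

Koster, J. Marginalizing and conditioning in graphical models. *Bernoulli*, 2002.

Lauritzen, S. and Nilsson, D. Representing and solving decision problems with limited information. *Management Science*, 2001.

Lee, S. and Bareinboim, E. Characterizing optimal mixed policies: Where to intervene and what to observe. *NeurIPS*, 2020.

Mauá, D., de Campos, C., and Zaffalon, M. The complexity of approximately solving influence diagrams. *UAI*, 2012.

Papadimitriou, C. and Tsitsiklis, J. Intractable problems in control theory. *SIAM J. Control Optim.*, 1986.

Papadimitriou, C. and Yannakakis, M. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.

Parmentier, A., Cohen, V., Leclère, V., Obozinski, G., and Salmon, J. Integer programming on the junction tree polytope for influence diagrams. *INFORMS J. Optim.*, 2020.

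Pearl, J. *Causality*. Cambridge University Press, 2000.

Polishchuk, A. and Spielman, D. Nearly-linear size holographic proofs. *STOC*, 1994.

Witsenhausen, H. Equivalent stochastic control problems. *Math. Control Signals Syst.*, 1988.

Zhang, J. and Bareinboim, E. Designing optimal dynamic treatment regimes: A causal reinforcement learning approach. *ICML*, 2020.

## Appendix A. Proofs of Results in Section 2.1

### Proof of Lemma 1

Let $\boldsymbol W_k$ be the set of covariates whose audience is incomparable with $\tau_k$. We claim that $\boldsymbol C_k$ d-separates $\boldsymbol B_k$ from $\boldsymbol W_k$ in $\mathcal G_{[\boldsymbol S]}$.

Otherwise, take a connecting walk from $\boldsymbol B_k$ to $\boldsymbol W_k$, and end it at its first node $W\in\boldsymbol W_k$. By incomparability, some rule $i\in\tau_k$ does not read $W$, and some rule $j\notin\tau_k$ does. The walk thus starts in $\boldsymbol S_i\setminus\boldsymbol S_j$ and ends in $\boldsymbol S_j\setminus\boldsymbol S_i$. Discard everything before its last visit to $\boldsymbol S_i\setminus\boldsymbol S_j$, and consider the remaining interior nodes.

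- A collider lies in $\boldsymbol C_k\subseteq\boldsymbol S_i$ and not in $\boldsymbol S_i\setminus\boldsymbol S_j$. It therefore lies in $\boldsymbol S_i\cap\boldsymbol S_j$.
- A non-collider lies outside $\boldsymbol C_k\cup\boldsymbol W_k$, so its audience is contained in $\tau_k$. It therefore lies outside $\boldsymbol S_j$.

The walk is connecting given $\boldsymbol S_i\cap\boldsymbol S_j$, which contradicts separation. This proves the claim.

Order the blocks by non-increasing audience size. The predecessors of $\boldsymbol B_k$ contain $\boldsymbol C_k$ and are contained in $\boldsymbol C_k\cup\boldsymbol W_k$. Since $P_{\boldsymbol x}(\boldsymbol s)$ satisfies the d-separations of $\mathcal G_{[\boldsymbol S]}$, the chain rule gives Eq. (2). ∎

### Proof of Lemma 2

**The game.** List $X_1,\dots,X_n$ in order. Insert each block just before the first treatment in its audience, placing larger audiences first. In this schedule, $\boldsymbol C_k$ and $T_k$ precede $\boldsymbol B_k$, and $H_i$ precedes $X_i$.

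The seed $\xi_k$ is a table with one independent draw from $K_k(\cdot\mid\boldsymbol c_k,\boldsymbol x_{T_k})$ for each *context* $(\boldsymbol c_k,\boldsymbol x_{T_k})$. To *run* a policy on $\xi$, follow the schedule, reading each block from its table and each treatment from its rule. The run produces $\boldsymbol s$ with probability $P_{\sigma(\boldsymbol s)}(\boldsymbol s)$, so the expected value of $\mu$ on the run is $V(\sigma)$.

Player $i$ sees the tables $\xi_k$ with $i\in\tau_k$ and chooses a map $a_i:\mathcal D_{H_i\cap\boldsymbol X}\to\mathcal D_{X_i}$. These maps determine $\boldsymbol x$ recursively. The tables then determine $\boldsymbol s$, and the payoff is $\mu(\boldsymbol s,\boldsymbol x)$.

**From policies to strategies.** Fix a deterministic policy $\sigma$. Given hypothetical values of $H_i\cap\boldsymbol X$, player $i$ can follow the schedule restricted to $\overline H_i$. Indeed, each block of $\boldsymbol S_i$ has its context in $\overline H_i$ and its table in view, and each treatment in $\overline H_i\setminus H_i$ has its inputs in $\overline H_i$. The player then applies $\sigma_i$. This defines $a_i$. By induction along the schedule, these actions reproduce the run of $\sigma$. Hence $\operatorname{val}(\Gamma)\ge V^*$.

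**From strategies to policies.** Fix a strategy $\alpha$, and draw auxiliary tables $\xi'$ with the distribution of $\xi$. Define deterministic rules in the order $i=1,\dots,n$ as follows.

1. Rule $i$ uses the earlier rules to deduce $\overline H_i$. It then knows the realized context of each block that it reads.
2. For each such block, it forms $\widetilde\xi_k$ by overwriting the entry of $\xi'_k$ at that context with the observed $\boldsymbol b_k$.
3. It evaluates $\alpha_i$ on these tables and applies the resulting map to the treatments that it reads.

For each $\xi'$, this is a policy in $\Pi$. Run it on tables $\xi$ independent of $\xi'$. The realized context of block $k$ depends only on the tables of earlier blocks. Conditionally on those, $\widetilde\xi_k$ is $\xi'_k$ with one fixed entry redrawn, so it has the distribution of $\xi_k$. Thus $\widetilde\xi$ has the distribution of $\xi$.

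The run coincides with the play of $\alpha$ on $\widetilde\xi$. The expected value of the policy therefore equals the expected payoff of $\alpha$. In particular, $\operatorname{val}(\Gamma)\le V^*$. ∎

## Appendix B. Proofs of Results in Section 3

### Proof of Theorem 1

Fix $L$. For a game and a seed $k$, let $F(f,z)=\operatorname{val}(\Gamma[f,z])$. The players who see seed $k$ can optimize separately for each $z$. Writing $\widehat E$ for the average over $t$ independent draws of the seed, we get
$$\operatorname{val}(\Gamma)=\max_fE_zF(f,z),\qquad\operatorname{val}(\widehat\Gamma)=\max_f\widehat EF(f,\cdot).\tag{3}$$
Let $\gamma_m(t)$ be the supremum of
$$E\max_f\big[\widehat EF(f,\cdot)-E_zF(f,z)\big]$$
over all games with $m$ seeds and $\sum_i\ln|\mathcal A_i|\le L$, and over all choices of $k$.

By Eq. (3) and Jensen's inequality, sampling one seed increases the expected value by an amount in $[0,\gamma_m(t)]$. The result is again a product game with the same action sets. Sampling the seeds one after another gives
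$$\operatorname{val}(\Gamma)\le E\operatorname{val}(\Gamma_t)\le\operatorname{val}(\Gamma)+m\gamma_m(t).\tag{4}$$

**Lemma 3.** *For all positive integers $s,t$,*
$$\gamma_m(t)\le(m-1)\gamma_{m-1}(s)+\sqrt{Ls^{m-1}/(2t)},$$
*where the first term is absent if $m=1$.*

*Proof.* Let $\mathcal Z$ consist of $s$ fresh draws of each seed other than $k$. Let $F_{\mathcal Z}(f,z)$ be the value of $\Gamma[f,z]$ after its $m-1$ seeds are sampled using $\mathcal Z$. For every fixed $f$ and $z$, Eq. (4) gives
$$F(f,z)\le E_{\mathcal Z}F_{\mathcal Z}(f,z)\le F(f,z)+(m-1)\gamma_{m-1}(s).$$
Hence, for every sample of seed $k$,
$$\max_f\big[\widehat EF(f,\cdot)-E_zF(f,z)\big]\le(m-1)\gamma_{m-1}(s)+E_{\mathcal Z}\max_f\big[\widehat EF_{\mathcal Z}(f,\cdot)-E_zF_{\mathcal Z}(f,z)\big].$$

Fix $\mathcal Z$. The function $F_{\mathcal Z}(f,\cdot)$ depends on $f$ only through its actions at the $s^{m-1}$ points of the sampled grid. As $f$ varies, we therefore obtain at most $\exp(Ls^{m-1})$ functions, all with values in $[0,1]$.

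For $J$ such functions, Hoeffding's maximal inequality bounds the expected largest excess of an empirical mean over its expectation by $\sqrt{\ln J/(2t)}$. Applying this bound and averaging over $\mathcal Z$ proves the lemma. ∎

Let $\eta=\epsilon/(2^mm!)$ and $\lambda=\lceil L/\eta^2\rceil$. Define $c_1=1$ and $c_j=(j-1)c_{j-1}+1$, so that $c_j\le j!$. Applying Lem. 3 inductively with $s=\lambda^{c_{j-1}}$ gives $\gamma_j(\lambda^{c_j})\le c_j\eta$. Take $t=\lambda^{c_m}$. Then $\gamma_m(t)\le\epsilon/2^m$, and Eq. (4) proves part (a).

For part (b), let $e_k$ be the supremum, over valid inputs, of the expected shortfall of `Solve`$(\Gamma,k)$ from $\operatorname{val}(\Gamma)$. Then $e_0=0$. For the rules $f$ chosen in Step 3, $\widehat EF(f,\cdot)$ is at least the payoff in $\widehat\Gamma$ of the strategy returned there. Therefore
$$E\big[E_zF(f,z)\big]\ge E\operatorname{val}(\widehat\Gamma)-e_{k-1}-\gamma_m(t)\ge\operatorname{val}(\Gamma)-e_{k-1}-\gamma_m(t).$$
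For each $f$ and $z$, Step 4 loses at most another $e_{k-1}$ in expectation. By linearity, sharing its random draws across $z$ does not affect this bound. So $e_k\le2e_{k-1}+\gamma_m(t)$, and $e_m\le2^m\gamma_m(t)\le\epsilon$.

A call at level $k$ always samples seed $k$ from its original distribution. All draws can thus be made in advance, and there are $(2^m-1)t$ of them.

Let $R_k$ bound the number of requests needed for one action at level $k$. We may take $R_0=t^m$. A blind player needs one recursive evaluation. Any other player needs one recursive evaluation in $\Gamma[f,z]$, where each request costs one request to $\Gamma$ and at most $n$ evaluations of blind rules. We may therefore take
$$R_k=R_{k-1}(1+nR_{k-1})\le(n+1)R_{k-1}^2.$$
This gives $R_m\le((n+1)t^m)^{2^m}$. The number of exhaustive searches starts at one and grows by at most the same factor $1+nR_{k-1}$ at each level. Each search concerns a grid of at most $t^m$ points, and hence at most $e^{Lt^m}$ strategies. ∎

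### Proof of Theorem 2

**(b)** Apply Lems. 1 and 2. The action sets satisfy $\sum_i\ln|\mathcal A_i|\le A\ln A$, so Thm. 1 applies with $t=(A/\epsilon)^{O(1)}$.

Generate the entries of all random tables only when they are first needed, and store them. Each entry takes one simulator call, and this lazy generation does not change the distribution of the policy. The payoff depends on the actions only through $\boldsymbol x$. One request therefore takes at most $(m+1)A$ calls, namely $m$ table entries and one value of $\mu$ for each $\boldsymbol x$. Thm. 1(b) and Lem. 2 now give the policy.

To estimate $V^*$, use Thm. 1(a) with accuracy $\epsilon/2$, and average $O(\epsilon^{-2})$ independent copies of $\operatorname{val}(\Gamma_t)$. Each copy takes $t^m$ requests.

**(a)** We use the change of measure of Witsenhausen (1988), block by block. Put
$$K_k(\boldsymbol b_k\mid\boldsymbol c_k)=\frac1A\sum_{\boldsymbol x}P_{\boldsymbol x}(\boldsymbol b_k\mid\boldsymbol c_k),\qquad Q(\boldsymbol s)=\prod_kK_k(\boldsymbol b_k\mid\boldsymbol c_k).$$
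By Eq. (2), $P_{\boldsymbol x}(\boldsymbol s)\le A^mQ(\boldsymbol s)$. Hence
$$\mu'(\boldsymbol s,\boldsymbol x)=\frac{P_{\boldsymbol x}(\boldsymbol s)\,\mu(\boldsymbol s,\boldsymbol x)}{A^mQ(\boldsymbol s)}$$
lies in $[0,1]$, where we set $0/0=0$.

In the problem with covariate distribution $Q$ and outcome table $\mu'$, every policy has value $V(\sigma)/A^m$. Lem. 2 applies to this problem with all $T_k$ empty. Run `Solve` with accuracy $\epsilon/A^m$, and evaluate the resulting policy at each of its at most $nN$ inputs. Thm. 1(b) gives the stated time. Rational probabilities can be sampled from fair bits with exponentially small error, which we absorb into $\epsilon$.

**(c)** Under partial nestedness, induction on $i$ shows that coordinate $i$ of $\sigma(\boldsymbol s)$ depends only on $\boldsymbol s_i$. Replacing every $H_i$ by $\boldsymbol S_i$ therefore preserves $V^*$. The new signature is separated. It is also transparent, since $X_j\in T(\boldsymbol S_i)$ implies $\boldsymbol S_j\subseteq\boldsymbol S_i$.

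Now $\mathcal A_i=\mathcal D_{X_i}$ in Lem. 2, so $L=O(\log N)$. Thm. 1(b) gives the first claim.

If the covariate sets form a chain, relabel so that $\boldsymbol S_1\subseteq\dots\subseteq\boldsymbol S_n$. Maximizing Eq. (1) over the rules from last to first gives
$$V^*=\sum_{\boldsymbol s_1}\max_{x_1}\sum_{\boldsymbol s_2\setminus\boldsymbol s_1}\max_{x_2}\cdots\sum_{\boldsymbol s_n\setminus\boldsymbol s_{n-1}}\max_{x_n}P_{\boldsymbol x}(\boldsymbol s)\,\mu(\boldsymbol s,\boldsymbol x).$$
This expression and its maximizers can be computed in polynomial time. ∎

## Appendix C. Proofs of Results in Section 4

In each construction, every treatment or covariate that is not mentioned has a singleton domain. Since the outcome is unrestricted, any table $\mu$ is realized by a binary $Y$. We use two published results.

**Fact 1** (Dinur, 2007, with the degree reduction of Papadimitriou & Yannakakis, 1991). There are constants $\delta>0$ and $D\ge3$, and a polynomial-time map from 3-CNF formulas with $M_0$ clauses to 3-CNF formulas with $M\le M_0\operatorname{polylog}M_0$ clauses, with the following properties. Each variable occurs at most $D$ times. Satisfiable formulas are mapped to satisfiable formulas. For an unsatisfiable input, every assignment violates at least $\delta M$ output clauses.

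**Fact 2** (Feige, 1998). Given a set system and an integer $k$, it is NP-hard to distinguish the case where $k$ sets cover all elements from the case where any $k$ sets cover at most two thirds of them.

### Proof of Theorem 3

A *prediction game* has questions $(u,v)\sim\pi$ on $\mathbb Z_q^2$. The first player answers with a bit $a(u)$, and the second with $b(v)$ from a finite set. The payoff $w(u,v,a,b)\in[0,1]$ satisfies $w(u,v,0,b)+w(u,v,1,b)=1$.

**Lemma 4.** *If the signature is not separated and its outcome is unrestricted, every prediction game is realized by an SCM with $V^*$ equal to the value of the game and $|\mathcal D_{\boldsymbol S}|\le q^{O(1)}$. Its only nontrivial treatment domains are the two answer sets, and its tables are computable in polynomial time. A simulator call reduces to evaluating $w$ once, or to one call to $\pi$ conditioned on $u$, $v$, both or neither.*

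*Proof.* Let $i<j$ violate separation. Take a shortest connecting walk from $\boldsymbol S_i\setminus\boldsymbol S_j$ to $\boldsymbol S_j\setminus\boldsymbol S_i$ given $\boldsymbol S_i\cap\boldsymbol S_j$. Both rules read its colliders. By minimality, neither reads its interior non-colliders.

Subdivide each bidirected step with a new exogenous node. Give each occurrence of a covariate on the walk its own component. The components then form an oriented path, and mechanisms along this path conform to $\mathcal G$.

*Delivering the questions.* If the path has no collider, it has a single source. Draw one question at the source, draw the other conditionally on it at an adjacent node, and copy both outward, so that the first endpoint holds $u$ and the last holds $v$. In this case let $d$ be the empty vector.

Otherwise we use additive masks, as in value-of-information constructions (see Carey et al., 2024). The colliders $d_1,\dots,d_p$ split the path into $p+1$ segments, each with a single source. Let all nodes of segment $l$ carry an independent uniform $\rho_l\in\mathbb Z_q$, for $0\le l\le p$. The first collider draws $(u,v)\sim\pi$ privately, and we set
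$$d_1=(\rho_0+u,\ \rho_1+v),\qquad d_l=\rho_l-\rho_{l-1}\quad(2\le l\le p).$$
The vector $d=(d_1,\dots,d_p)$ is uniform and independent of $(u,v)$. The first endpoint holds $\rho_0$ and the last holds $\rho_p$.

In both cases, the covariates read by $X_i$ are equivalent to $(u,d)$, and those read by $X_j$ are equivalent to $(v,d)$.

*Preventing communication.* Rule $j$ may also read $X_i$. To make this useless, add an independent fair bit $\kappa$ to the first endpoint, and set $\mu=w(u,v,x_i\oplus\kappa,x_j)$. Playing $x_i=a(u)\oplus\kappa$ and $x_j=b(v)$ shows that $V^*$ is at least the value of the game.

Conversely, fix a deterministic policy and a value of $d$. Let $b_x(v)$ be the choice of rule $j$ when $X_i=x$, and let $p_x(u)=E[w(u,v,0,b_x(v))\mid u]$. Averaged over $\kappa$, the payoff given $u$ is at most
$$\tfrac12\max(p_0,1-p_1)+\tfrac12\max(1-p_0,p_1)=\max(\bar p,1-\bar p),\qquad\bar p=\tfrac{p_0+p_1}2.$$
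By convexity, this is at most $\frac12\sum_x\max(p_x,1-p_x)$. For each $x$, the expectation of $\max(p_x,1-p_x)$ is the payoff of the best response to $b_x$. So $V^*$ is at most the value of the game.

*Simulator calls.* Without colliders, the claim is immediate. With colliders, conditioning on covariates imposes equations on $(u,\rho_0)$ and, separately, on $(v,\rho_1,\dots,\rho_p)$. Those in the second group fix some of the quantities $\rho_1+v$, $\rho_l-\rho_{l-1}$ and $\rho_l$.

If these equations link $v$ to a fixed mask, they determine $v$. Otherwise, we can add a constant to $v$ and subtract it from all masks linked to $v$, so the probability of the equations given $v$ does not depend on $v$. The same holds for $u$. Once $(u,v)$ has been drawn, the conditional distribution of the remaining components does not depend on $\pi$ or $w$. ∎

**(a)** Take a formula from Fact 1. Let $v$ be a uniform clause and $u$ a uniform variable of that clause. The answer $b\in[7]$ names a satisfying assignment of the clause, with repetitions allowed. The payoff is $1$ if this assignment gives $u$ the value $a$, and $0$ otherwise. Off the support of $\pi$, set $w=1/2$.

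This is a prediction game. Its value is $1$ if the formula is satisfiable. Otherwise, the first player's assignment violates a $\delta$ fraction of the clauses. On each violated clause, the answers disagree on at least one variable, so the value is at most $1-\delta/3$. Lem. 4 completes the proof.

**(b), not separated.** We use a collision argument in the style of Goldreich & Ron (2002). Join two copies of $\mathbb Z_q$ by $16$ independent uniform perfect matchings, and let $\pi$ choose a uniform edge. Give each edge $e$ a bit $\theta_e$. Let $w(u,v,a,b)$ be the fraction of edges between $u$ and $v$ with $\theta_e=a\oplus b$, or $1/2$ if there are none. Consider two distributions of the bits.

- In the first, $\theta_{uv}=\phi(u)\oplus\psi(v)$ for uniformly random functions $\phi,\psi$. The value is $1$.
- In the second, the bits are independent and fair. By Hoeffding's inequality and a union bound, the value exceeds $3/4$ with probability at most $4^qe^{-2q}$.

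By Lem. 4, each simulator call can be answered by exposing the edges at one vertex, together with their bits. During $C\le q/2$ calls, at most $17C$ vertices are encountered. The far endpoint of each newly exposed edge is uniform among at least $q/2$ vertices. With probability $1-O(C^2/q)$, every such endpoint is new.

As long as this holds, each newly exposed bit is independent and fair under both distributions. The transcripts are therefore within total variation distance $O(C^2/q)$. An estimate within $1/10$ distinguishes the two cases, so $C=\Omega(\sqrt q)$.

**(b), not transparent.** Choose $X_j\in T(\boldsymbol S_i)\setminus\overline H_i$. Every treatment before $X_i$ and outside $\overline H_i$ has an input outside $\overline H_i$. Tracing such inputs backward from $X_j$ ends at a covariate $R$. We obtain a directed path
$$R\to X_{j_1}\to\dots\to X_j\to\dots\to S\to X_i,$$
where the nodes after $X_j$, up to $S$, are covariates, and $S$ is the first of them in $\boldsymbol S_i$. Rule $i$ reads no node of this path except $S$.

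Let $R$ be a fair bit, let the treatments on the path be binary, and let the covariates strictly between $X_j$ and $S$ copy $X_j$. Set $\mu=I_{\{X_i=R\}}$. Let $S=(u,b)$, where $u$ is uniform on $\mathbb Z_q$ and the bit $b$ equals $\theta(u,X_j)$ with probability $3/4$. For a uniformly random function $\phi$, consider two choices.

- If $\theta(u,x)=\phi(u)\oplus x$, relaying $R$ along the path gives $V^*\ge3/4$.
- If $\theta(u,x)=\phi(u)$, then $S$ is independent of $R$ under every policy, so $V^*=1/2$.

Calls that evaluate $\mu$ or condition on $S$ reveal nothing about $\theta$. Any other successful call returns a fresh uniform $u$. Until some $u$ repeats, the returned bits $b$ are independent and fair in both cases. Again, $\Omega(\sqrt q)$ calls are necessary.

**(c)** Take a directed path between two treatments that violates partial nestedness. Some two consecutive treatments on it also violate it. We may thus assume that the path runs from $X_j$ to $X_i$, that its interior nodes are covariates, and that some covariate $R$ lies in $\boldsymbol S_j\setminus\boldsymbol S_i$.

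Given an instance of Fact 2, let $R$ be a uniform element and let $X_j\in[k]$. The interior covariates copy $X_j$. Treatment $X_i$ names a set, and $\mu$ indicates whether that set contains $R$.

Rule $i$ amounts to a list of $k$ sets, and rule $j$ chooses from the list after seeing $R$. So $V^*$ is the largest fraction of elements covered by $k$ sets. ∎

### Proof of Theorem 4

**Routing.** Every permutation of $[h]^r$ is a composition of $p=2r-1$ permutations, each of which changes only one fixed coordinate. This is classical (Beneš, 1965), and we recall the argument.

For a permutation of $I\times J$, form a bipartite multigraph on two copies of $J$, with one edge per point joining its initial and final $J$-coordinates. The graph is $|I|$-regular, so it has a proper edge coloring by $I$. First change each point's $I$-coordinate to its color. Then correct its $J$-coordinate, and finally its $I$-coordinate. Each step is a permutation. Induction on the middle step, with $I=[h]$ and $J=[h]^{r-1}$, proves the claim.

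**The instance.** Take a formula with $M$ clauses from Fact 1. Call each occurrence of a variable a *token*. Let $h$ be the least integer with $h\ge2D$ and $h^r\ge6M$, so that $h^r=O(M)$. A *line in direction $k$* is the set of points obtained from one point by varying coordinate $k$.

Place the tokens injectively in $[h]^r$ in two ways. In the first placement, the tokens of each variable lie on one line in direction $1$. In the second, the tokens of each clause do. Greedy packing achieves both, since a line is abandoned only when it is more than half full. Extend the map between the placements to a permutation, and factor it as $g_p\circ\dots\circ g_1$. Let $k_l$ be the coordinate changed by $g_l$. Set $g_0=\mathrm{id}$ and $k_0=k_{p+1}=1$.

Let the covariates form a uniform point $z\in[h]^r$. Treatment $X_k$ knows exactly which line in direction $k$ contains $z$. For each $l\in\{0,\dots,p+1\}$ with $k_l=k$, it announces $h$ bits, one for each point of that line. Deterministic policies thus correspond exactly to tuples of arrays $a_0,\dots,a_{p+1}:[h]^r\to\{0,1\}$. The outcome is $1$ if all of the following checks pass, and $0$ otherwise.

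1. $a_{l+1}(z)=a_l(g_l^{-1}(z))$ for $0\le l\le p$.
2. If $z$ holds a token in the first placement, $a_0$ is constant on the tokens of its variable.
3. If $z$ holds a token in the second placement, the values of $a_{p+1}$ on the tokens of its clause satisfy that clause.

Every bit used in these checks lies on a line announced for its array. The outcome is therefore a function of the covariates and treatments.

**Analysis.** If the formula is satisfiable, routing a satisfying assignment through the arrays gives $V^*=1$.

Suppose that a policy fails at $\beta$ points. Assign to each variable the value of $a_0$ at one of its tokens. By check 2, at most $\beta$ tokens start with a different value. By check 1, at most $(p+1)\beta$ tokens change value along their route. By check 3, at most $\beta$ clauses are unsatisfied by their final token values. The assignment therefore violates at most $(p+3)\beta$ clauses. For an unsatisfiable formula, this gives
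$$1-V^*\ge\frac{\delta M}{(p+3)h^r}\ge\epsilon_r$$
for some constant $\epsilon_r>0$.

The tables have size $N=2^{O(h)}$ and can be built in time $2^{O(h)}$, where $h=O(M^{1/r})$. An algorithm with running time $\exp(O(\log^cN))$, $c<r$, would thus decide the original formula in time $2^{o(M_0)}$. This contradicts the randomized ETH.

Finally, suppose that a partially nested signature has incomparable sets $\boldsymbol S_i$ and $\boldsymbol S_j$. Neither of the two treatments is then an ancestor of the other. Keep these treatments and one private covariate of each, make the two covariates independent, and give all other treatments and covariates singleton domains. This embeds every instance of $\mathcal N_2$. ∎

## Appendix D. Proof of the Result in Section 5

Suppose that the signature is separated. Play each constant treatment vector for $T_0$ episodes, and let $\widehat P_{\boldsymbol x}$ and $\widehat\mu\in[0,1]$ be the empirical tables. By the Cauchy–Schwarz inequality, both $\widehat P_{\boldsymbol x}$ and $\widehat P_{\boldsymbol x}\widehat\mu$ have expected $\ell_1$ error at most $\sqrt{|\mathcal D_{\boldsymbol S}|/T_0}$.

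Put $\widetilde P_{\boldsymbol x}(\boldsymbol s)=\prod_k\widehat P_{\boldsymbol x}(\boldsymbol b_k\mid\boldsymbol c_k)$. Replacing the factors of Eq. (2) one at a time gives
$$\|\widetilde P_{\boldsymbol x}-P_{\boldsymbol x}\|_1\le\sum_kE_{P_{\boldsymbol x}}\big\|\widehat P_{\boldsymbol x}(\cdot\mid\boldsymbol C_k)-P_{\boldsymbol x}(\cdot\mid\boldsymbol C_k)\big\|_1\le2m\|\widehat P_{\boldsymbol x}-P_{\boldsymbol x}\|_1.$$
Let $\widetilde V$ be Eq. (1) computed from $\widetilde P$ and $\widehat\mu$. Then
$$E\max_\sigma|\widetilde V(\sigma)-V(\sigma)|\le(2m+2)A\sqrt{|\mathcal D_{\boldsymbol S}|/T_0},$$
which is at most $\epsilon/3$ for some $T_0=O(A^2|\mathcal D_{\boldsymbol S}|/\epsilon^2)$.

The proof of Thm. 2(a) uses only Eqs. (1) and (2), so it applies to $\widetilde V$. Run that algorithm with accuracy $\epsilon/3$, and deploy its policy in all remaining episodes. The expected regret is at most $AT_0+\epsilon T$.

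For the converse, let $\epsilon_0$ be the gap in Thm. 3(a), and suppose that a learner exists with $\epsilon=\epsilon_0/6$. Simulate it on a hard instance for polynomially many episodes, enough to bring its expected average regret below $2\epsilon$. Evaluate each policy that it deploys.

If $V^*=1$, Markov's inequality shows that, with probability at least $2/3$, one of these policies has value above $1-\epsilon_0$. If $V^*\le1-\epsilon_0$, none does. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
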